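# Gradient Descent Pays One Extra Sample per Dimension to Learn Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is believed to find the hard directions of a multi-index model by following a negative outlier of the Hessian. Montanari and Wang computed, for a given loss and activation, the ratio $\delta=n/d$ at which this outlier appears. It lies above the threshold $\delta_{\sf sp}$ of the best spectral method. We show that designing the loss, activation and width can remove all of this gap except one sample per dimension.

For $\delta\le 1+\delta_{\sf sp}$, gradient descent with a vanishing Gaussian perturbation keeps overlap $d^{-1/2+o(1)}$ with the hard directions for $K\log d$ steps, for every constant $K$. This holds for every smooth nonnegative loss, every fixed width and every step size in the classical descent range, with no convergence assumption on the trajectory. Conversely, when all latent directions are hard and $\delta>1+\delta_{\sf sp}$, we construct a loss for which gradient descent, perturbed or not, achieves weak recovery in $O(\log d)$ steps. With weight decay, the construction works for all $\delta>\delta_{\sf sp}$. For real phase retrieval the two thresholds are $3/2$ and $1/2$.

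## 1 Introduction

The number of samples that a network needs in order to learn a representation depends on choices made by its designer. Multi-index models make this dependence quantitative. We observe $n$ independent pairs

$$y_i=h(\Theta_*^{\sf T}x_i,\varepsilon_i),\qquad x_i\sim{\sf N}(0,I_d),\tag{1}$$

where $\Theta_*\in\mathbb R^{d\times k}$ has orthonormal columns and $\varepsilon_i$ is independent noise. We train weights $\Theta\in\mathbb R^{d\times m}$ by gradient descent (GD) on

$${\sf Risk}(\Theta)=\frac1n\sum_{i=1}^nL(y_i,\Theta^{\sf T}x_i)+\frac\lambda2\|\Theta\|_F^2.\tag{2}$$

Throughout, $n/d\to\delta\in(0,\infty)$ with $k,m$ fixed, and $\lambda=0$ unless stated otherwise. A two-layer network with fixed second layer corresponds to $L(y,v)=\ell\big(y,m^{-1}\sum_ja_j\varphi(v_j+b_j)\big)$.

Montanari and Wang [MW26] showed that certain *hard* latent directions are not learned in $O(1)$ steps. They located the ratio $\delta_{\sf NN}$ above which the Hessian, after this first phase, has a negative outlier aligned with those directions. They conjectured that $\delta_{\sf NN}$ governs learning in $\Theta(\log d)$ steps. For phase retrieval, $y=\langle\theta_*,x\rangle^2$, they found $\delta_{\sf NN}\approx6.0$ for one activation and $3.6$ for another. The best spectral method needs only $\delta>\delta_{\sf sp}=1/2$.

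This raises two questions.

**Q1.** How low can the threshold be pushed by choosing the loss, activation and width?

**Q2.** Can the answer be proved for the dynamics on the $\log d$ time scale, without assuming the conjecture?

We show that the answer to Q1 is $1+\delta_{\sf sp}$. We answer Q2 positively for GD with a vanishing random perturbation. For unperturbed GD we prove the upper bound in full, but the lower bound only as a statement about the Hessian.

### 1.1 Main results: An informal overview

Take $m=k=1$ and $u=\langle\theta_*,x\rangle$, with $\mathbb E[u|y]=0$. Put $B=\mathbb E[u^2|y]-1$, so that $\delta_{\sf sp}=1/\mathbb E B^2$. The Hessian has the form $n^{-1}\sum_iG_ix_ix_i^{\sf T}$.

A descent method should not rest at a point with a positive fraction of negative eigenvalues. Suppose then that the bulk spectrum is positive, with Stieltjes transform $S$ at zero, and let $Z=SG/(1+SG/\delta)$. The Marchenko–Pastur equation gives $\mathbb EZ=1$, and its derivative gives $\mathbb EZ^2\le\delta$. An informative negative outlier exists exactly when $\mathbb E[Zu^2]<0$, that is, when ${\rm Cov}(Z,B)<-1$. By Cauchy–Schwarz this requires

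$$1<{\rm Var}(Z)\,\mathbb EB^2\le(\delta-1)/\delta_{\sf sp}.$$

A spectral method may place its bulk edge anywhere, and so it may take $\mathbb EZ=0$. GD must separate the outlier from the bulk at the point zero. This forces $\mathbb EZ=1$ and costs one unit of $\delta$.

We prove three results.

- **Hessian.** The obstruction holds for the full Hessian at every width and latent dimension (Theorem 1).
- **Dynamics.** For $\delta\le1+\delta_{\sf sp}$, the span of all iterates of perturbed GD over $K\log d$ steps is nearly orthogonal to the hard directions (Theorem 2). This is the main result.
- **Sharpness.** A suitable loss succeeds for any $\delta>1+\delta_{\sf sp}$, and for any $\delta>\delta_{\sf sp}$ if weight decay is used (Theorem 3).

### 1.2 Related literature

**Optimal feature learning.** The threshold $\delta_{\sf sp}$ comes from [LL20, MM19] for $k=1$ and from [TDD+24, KZM25, DDM+25] for general $k$. Krzakala, Mergny and Piccolo [KMP26] proved that it is the optimal threshold among matrix-valued spectral methods. Lower bounds for general first-order methods [CMW20, TDD+24] concern $O(1)$ iterations and stop at $\delta_{\sf sp}$. In [MW26] it is observed that a given network typically has a larger threshold, but no gap uniform over networks is obtained. We know of no earlier lower bound above $\delta_{\sf sp}$ that covers all losses.

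**Descent beyond constant time.** The idea that recovery begins with a spectral instability of marginally stable states comes from physics [SBC+20, BBC24, MBB26], where thresholds are predicted for particular losses. Rigorous recovery guarantees include [KJW+26], for GD at a sufficiently large constant $\delta$, and [CGS26], for Langevin dynamics in the spiked Wigner model.

**Methods.** Lemmas 2.2, A.4 and A.5 are versions of results in [KMP26], and the last rests on an argument of Lehner [Leh99]. We include short proofs in the form we need. Gaussian conditioning [Bol14] is applied to the Hessian as in [MW26]. Bounding a response by the dissipated energy goes back to [CDK97]. Escape of noisy dynamics from saddles of extensive index is proved for spin glasses in [Sel24]. Lemma A.2 is a frozen-time argument in the spirit of [ZW91], and the two-point coupling in Appendix D follows [JGN+17].

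### 1.3 Summary of notations

Constants $c,C>0$ do not depend on $d$. The symbol $\widetilde O$ hides powers of $\log d$, and "w.h.p." means with probability tending to one. The matrix $X$ has rows $x_i^{\sf T}$.

We identify $\mathbb R^{d\times m}$ with $\mathbb R^m\otimes\mathbb R^d$ and write $X_i=I_m\otimes x_i^{\sf T}$, so that $X_iW=W^{\sf T}x_i$. If an operator $N$ on this space has $d\times d$ blocks $N_{ab}$, its partial trace is $\tau(N)_{ab}=d^{-1}{\rm Tr}N_{ab}$. For symmetric $B$, the operator $P\otimes B$ acts on matrices by $U\mapsto PUB$.

## 2 Results

### 2.1 Problem setup and assumptions

**Assumption 1.** We have $\Theta_*=[\Theta_{\rm H},\Theta_{\rm E}]$ with $\Theta_{\rm H}\in\mathbb R^{d\times r}$ and $r\ge1$. With $u_i=\Theta_{\rm H}^{\sf T}x_i$ and $\bar y_i=(y_i,\Theta_{\rm E}^{\sf T}x_i)$, we have $\mathbb E[u_i|\bar y_i]=0$.

This is the notion of hard directions in [MW26]. Define

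$$\Sigma_i=\mathbb E[u_iu_i^{\sf T}|\bar y_i],\qquad B_i=\Sigma_i-I_r,\qquad \delta_{\sf sp}^{-1}=\lambda_{\max}\big(\mathbb E[B_1\otimes B_1]\big).\tag{3}$$

**Assumption 2.** Derivatives of $L$ are taken in its second argument.

(a) $L\ge0$ and $\mathbb EL(y,0)<\infty$.

(b) $\|\nabla^2L\|\le\Lambda$, and $\nabla^2L(y,\cdot)$ is uniformly continuous, uniformly in $y$.

(c) The step size satisfies $0<\eta<2/\Lambda_\delta$, where $\Lambda_\delta=\Lambda(1+\delta^{-1/2})^2$.

Condition (c) is the usual descent condition, since $\|\nabla^2{\sf Risk}\|\le\Lambda_\delta+o(1)$ w.h.p. For a two-layer network, (b) holds if $\ell',\ell'',\varphi',\varphi''$ are bounded and $\ell'',\varphi''$ are uniformly continuous.

The columns of $\Theta_{\rm init}$ are independent and uniform on the unit sphere. The algorithm is

$$\Theta(0)=\Theta_{\rm init}+\sigma\Xi_0,\qquad\Theta(t+1)=\Theta(t)-\eta\nabla{\sf Risk}(\Theta(t))+\sigma\Xi_{t+1},\tag{4}$$

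where the $\Xi_t\in\mathbb R^{d\times m}$ have independent ${\sf N}(0,1/d)$ entries.

### 2.2 Preliminaries: The bulk equation and the outlier matrix

For $m\times m$ matrices, put $\Gamma(G,S)=G(I+SG/\delta)^{-1}$.

**Definition 2.1.** Let $G$ be a bounded random symmetric $m\times m$ matrix. Let $\mu$ be a compactly supported measure on $\mathbb R$ with values in the real positive semidefinite matrices and total mass $I_m$. Write $S(z)=\int(\alpha-z)^{-1}\mu({\rm d}\alpha)$ and $\Gamma(z)=\Gamma(G,S(z))$. We call $(G,\mu)$ a *bulk pair* if, for all large $|z|$,

$$S(z)^{-1}=\mathbb E\Gamma(z)-zI.\tag{5}$$

Given any coupling of $G$ with a copy $\Sigma$ of $\Sigma_1$, the *outlier matrix* is

$$\mathcal M(z)=\mathbb E[\Gamma(z)\otimes\Sigma]-zI.\tag{6}$$

Here $G$ represents $\nabla^2L$ at a typical sample, and $\mu$ is the bulk spectrum of the Hessian. Informative outliers are the roots of $\det\mathcal M(z)=0$ [MW26, KMP26].

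**Lemma 2.2.** *Let $(G,\mu)$ be a bulk pair and let $\mathcal I$ be the convex hull of ${\rm supp}\,\mu$. On $\mathbb C\setminus\mathcal I$, the matrix $S$ is invertible, and almost surely $\Gamma$ is well defined and analytic, with deterministic bounds on compact sets. Moreover:*

*(a) ${\rm Im}\,\Gamma(z)\preceq0$ if ${\rm Im}\,z>0$, and $\Gamma'(z)\preceq0$ for real $z$.*

*(b) For real $z<\min\mathcal I$, the matrix $Z=S^{1/2}\Gamma S^{1/2}$ satisfies $\mathbb E\,{\rm Tr}(ZYZY)\le\delta\|Y\|_F^2$ for all symmetric $Y$.*

### 2.3 Result I: A stable bulk has no informative negative outlier

**Theorem 1.** *Let $\delta\le1+\delta_{\sf sp}$ and let $(G,\mu)$ be a bulk pair with ${\rm supp}\,\mu\subseteq[0,\infty)$. For every coupling of $G$ and $\Sigma$,*

$$\mathcal M(z)\succeq|z|I\qquad\text{for all }z<0.$$

*If also $\|G\|\le\Lambda$ and ${\rm supp}\,\mu\subseteq[0,\Lambda_\delta]$, then $\mathcal M$ is invertible on $\mathbb C\setminus[0,\Lambda_\delta]$.*

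The bulk is allowed to touch zero or to have an atom there.

### 2.4 Result II: No feature learning in logarithmic time

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\lambda=0$ and $\delta\le1+\delta_{\sf sp}$. Let $\sigma=\sigma_d\to0$ with $\liminf\sigma^2\log d>0$. Fix $K,\epsilon>0$, and let $P_{\mathcal V}$ project onto the span of all columns of all $\Theta(t)$ with $0\le t\le K\log d$. Then w.h.p.*

$$\|P_{\mathcal V}\Theta_{\rm H}\|\le d^{-1/2+\epsilon}.$$

The perturbation can be very weak. For $\sigma^2=c/\log d$, its sum over the entire run has norm about $\sqrt{cKm}$, and $c$ may be arbitrarily small.

### 2.5 Result III: The bound is attained

**Theorem 3.** *Suppose Assumption 1 holds with $r=k$, and that either*

*(i) $\lambda=0$ and $\delta>1+\delta_{\sf sp}$, or*

*(ii) $\lambda>0$ and $\delta>\delta_{\sf sp}$.*

*There exist a loss $L$ of width $m=k$, with bounded gradient and satisfying Assumption 2(a,b), and constants $\eta_0,R,c_0>0$ with the following property. For each $\eta\in(0,\eta_0]$ there is $K$ such that, for any $\sigma\to0$ (including $\sigma=0$), the time $t_*=\min\{t:\|\Theta(t)\|_F>R\}$ satisfies w.h.p.*

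$$t_*\le K\log d,\qquad\|\Theta_*^{\sf T}\Theta(t_*)\|_F\ge c_0\|\Theta(t_*)\|_F.$$

For $k=1$ the learner is a single neuron with linear activation. For $k>1$ the loss is a function of $k$ preactivations that need not factor through a scalar output.

## 3 Consequences and discussion of main results

### 3.1 The optimal threshold

When all directions are hard, Theorems 2 and 3 identify $1+\delta_{\sf sp}$ as the exact threshold for weak recovery by (4) in logarithmic time, optimized over losses and widths. They also separate regularized from unregularized training. For $\delta_{\sf sp}<\delta\le1+\delta_{\sf sp}$, some loss succeeds with weight decay, and no loss satisfying Assumption 2 succeeds without it.

### 3.2 The Hessian threshold of Montanari and Wang

For $m=1$, the large-time bulk and outlier equations of [MW26] are (5) and $\det\mathcal M(z)=0$. Their formula has $uu^{\sf T}$ in place of $\Sigma$. The two agree because their limiting weight is conditionally independent of $u$ given $\bar y$.

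Suppose their limiting bulk edge is nonnegative, so that the limit point is not a saddle of extensive index. Theorem 1 then shows that their outlier equation has no negative root when $\delta\le1+\delta_{\sf sp}$. This statement concerns unperturbed GD with any step size.

For $k=1$ the constant is optimal in their framework too. For each $\delta>1+\delta_{\sf sp}$, the loss of Theorem 3 gives a convergent first phase, a positive bulk edge and a negative root (Remark D.1).

### 3.3 Phase retrieval

Here $B=u^2-1$ and $\delta_{\sf sp}=1/2$, so the optimal threshold is $3/2$. The construction approximates a loss that equals, up to a constant,

$$\frac{\delta(3-y)}{2\delta-3+y}\cdot\frac{v^2}2$$

near $v=0$. State evolution for message passing gives *exact* recovery from $\delta\approx1.13$ [BKM+19]. Between that value and $3/2$, no admissible loss lets (4) achieve even weak recovery in logarithmic time.

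## 4 Outline of the proofs

Theorem 1 is a matrix version of the calculation in Section 1.1, and Theorem 3 builds a loss around its equality case. Theorem 2 needs more. Over $K\log d$ steps, worst-case sensitivity bounds grow polynomially in $d$, and the trajectory need not converge. We use the injected noise to probe the dynamics.

**Step 1: Bounding the response.** The correlation of $\Theta(t)$ with $\Xi_s$ measures the response to a perturbation at time $s$. Since the risk is bounded below, the average step has length $O(\sigma)$. At most times, therefore, the response grows at most linearly in $t-s$. A negative bulk would make it grow exponentially, so Theorem 1 applies at those times.

**Step 2: A linear equation for the overlap.** We find a combination of the hard directions and the noise directions that is orthogonal to all iterates. The algorithm then sees $u_i$ only through $\bar y_i$ and a weak Gaussian channel. Expanding the posterior mean of $u_i$ gives a triangular linear system for the overlap, with error $\widetilde O(d^{-1/2})$. The sensitivity bounds enter only through the logarithm of the size of a net.

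**Step 3: Inverting the system.** Near most times the system is Toeplitz, with symbol $\mathcal M(z)(S(z)\otimes I)$. Theorem 1 makes this symbol invertible, and we deduce that the inverse of the whole system has norm $d^{o(1)}$.

## 5 Discussion and conclusions

Descent must make the bulk of the Hessian nonnegative before it can use an outlier. Without weight decay, this costs $d$ samples. Three problems remain open.

1. Remove the perturbation from Theorem 2. This must use the scale of the initialization: from a polynomially small start, unperturbed GD is a power iteration [MW26].
2. Extend the lower bound from logarithmic to polynomial time.
3. Find the optimal threshold for step sizes beyond the descent range, where a positive outlier can also cause an instability.

## References

- [BBC24] T. Bonnaire, G. Biroli, C. Cammarota. The role of the time-dependent Hessian in high-dimensional optimization. arXiv:2403.02418.
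- [BKM+19] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- [CDK97] L. Cugliandolo, D. Dean, J. Kurchan. Fluctuation-dissipation theorems and entropy production in relaxational systems. *Phys. Rev. Lett.*, 1997.
- [CGS26] Y. Chen, G. Giapitzakis, Y. Shen. Non-asymptotic dynamical mean field theory of Langevin algorithms in the spiked matrix model. arXiv:2612.23526.
- [CM14] B. Collins, C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Ann. Sci. ENS*, 2014.
- [CMW20] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- [DDM+25] L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, B. Loureiro. Optimal spectral transitions in high-dimensional multi-index models. 2025.
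- [JGN+17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- [KJW+26] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- [KMP26] F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
- [KZM25] F. Kovačević, Y. Zhang, M. Mondelli. Spectral estimators for multi-index models. 2025.
- [Leh99] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.
- [LL20] Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Inf. Inference*, 2020.
- [Mal12] C. Male. The norm of polynomials in large random and deterministic matrices. *Probab. Theory Relat. Fields*, 2012.
- [MBB26] A. Maillard, T. Bonnaire, G. Biroli. Topological exploration of high-dimensional empirical risk landscapes. arXiv:2602.17779.
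- [MM19] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
- [MW26] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- [SBC+20] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Complex dynamics in simple neural networks. arXiv:2006.06997.
- [Sel24] M. Sellke. The threshold energy of low temperature Langevin dynamics for pure spherical spin glasses. *Comm. Pure Appl. Math.*, 2024.
- [TDD+24] E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborová, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
- [ZW91] G. Zames, L. Y. Wang. Local-global double algebras for slow $H^\infty$ adaptation. *IEEE Trans. Automat. Control*, 1991.

## Appendix A. Technical tools

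### A.1 A trace inequality

The following is a form of Haagerup's Cauchy–Schwarz inequality.

**Lemma A.1.** *Let $Z,B$ be random symmetric matrices and let $U$ be deterministic. Put $Y=(UU^{\sf T})^{1/2}$ and $Y'=(U^{\sf T}U)^{1/2}$. Then*

$$\big(\mathbb E\,{\rm Tr}(U^{\sf T}ZUB)\big)^2\le\mathbb E\,{\rm Tr}(ZYZY)\cdot\mathbb E\,{\rm Tr}(BY'BY').$$

*Proof.* Take a singular value decomposition $U=PDQ^{\sf T}$. The trace on the left is the Frobenius inner product of $D^{1/2}P^{\sf T}ZPD^{1/2}$ and $D^{1/2}Q^{\sf T}BQD^{1/2}$. Apply Cauchy–Schwarz. ∎

### A.2 Slowly varying triangular systems

Consider a sequence of lower triangular block matrices $\mathsf N=(\mathsf N(t,s))_{0\le s\le t\le T}$, with $T\to\infty$, fixed block size and $\mathsf N(t,t)=I$. Suppose that, for numbers $\chi_j\ge0$ depending on $T$,

$$\|\mathsf N(t,s)\|\le\sum_{j=s}^t\chi_j,\qquad\sum_{j=0}^T\chi_j\le CT.\tag{7}$$

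Let $\chi_t^*=\max_{l\le t}(l+1)^{-1}\sum_{j=t-l}^t\chi_j$. A sequence of times $t=t_T\to\infty$, defined along a subsequence of $T$, is *calm* if $\chi^*_t$ stays bounded.

**Lemma A.2.** *Suppose every calm sequence has a subsequence along which $\mathsf N(t-j,t-l)\to\mathsf n_{l-j}$ for all fixed $0\le j\le l$, with $\hat{\mathsf n}(w)=\sum_l\mathsf n_lw^l$ invertible for $|w|<1$. Then $\|\mathsf N^{-1}\|\le e^{o(T)}$.*

*Proof.* Fix $\vartheta\in(0,1)$. Call $t$ *good* if there are matrices $q_0=I,q_1,\dots,q_t$ with

$$\sum_j\|q_j\|\le T,\qquad\sum_{l=1}^t\vartheta^l\Big\|\sum_{j\le l}q_j\mathsf N(t-j,t-l)\Big\|\le\frac12.\tag{8}$$

We claim that only $o(T)$ times are bad. The Hardy–Littlewood maximal inequality gives $\#\{t:\chi_t^*>a\}\le CT/a$. If the claim failed, there would therefore be a calm sequence of bad times. Pass to the subsequence in the hypothesis.

The function $\hat{\mathsf n}^{-1}$ is analytic in the unit disc. Take for $q_j$ its Taylor coefficients up to a fixed order $J$, and zero afterwards. For large $J$ we have $\sum_{l\ge1}\vartheta^l\|\sum_{j\le l}q_j\mathsf n_{l-j}\|\le1/4$. Calmness gives $\|\mathsf N(t-j,t-l)\|\le C(l+1)$, so (8) eventually holds by dominated convergence. This contradiction proves the claim.

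Now let $\mathsf Nf=e$ with $\max_t|e_t|\le1$. Put $Y_t=\max\{2T,\max_{s\le t}\vartheta^s|f_s|\}$, with $Y_{-1}=2T$. At a good time, combine the rows $t-j$ with coefficients $q_j$. This gives $\vartheta^t|f_t|\le T+Y_{t-1}/2$, so $Y_t=Y_{t-1}$.

At any time, $Y_t\le(1+\pi_t)Y_{t-1}$, where $\pi_t=\sum_{s<t}\vartheta^{t-s}\|\mathsf N(t,s)\|$. By (7), $\sum_t\pi_t\le C_\vartheta T$. Since $\log(1+x)\le\sqrt x$, Cauchy–Schwarz gives $\sum_{t\text{ bad}}\log(1+\pi_t)=o(T)$. Hence $\max_t|f_t|\le\vartheta^{-T}e^{o(T)}$. Let $\vartheta\uparrow1$. ∎

### A.3 Gaussian estimates

**Lemma A.3.** *Let $\Xi$ be distributed as $\Xi_0$ and independent of $(U,N,X)$, where $U\in\mathbb R^{d\times m}$, $N$ is an operator on $\mathbb R^{d\times m}$ and $\|X\|\le C\sqrt n$. With probability $1-O(d^{-10})$,*

$$\|U^{\sf T}\Xi\|=\widetilde O(d^{-1/2})\|U\|,\qquad\|(N\Xi)^{\sf T}\Xi-\tau(N)\|=\widetilde O(d^{-1/2})\|N\|,\qquad\frac1n\sum_i|X_iN\Xi|^4\le C\|N\|^4.$$

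*Proof.* The first two bounds are the Gaussian tail and Hanson–Wright inequalities. In the third, the fourth root of the left side has mean at most $C\|N\|$ and is $C\|N\|n^{-1/4}$-Lipschitz in $\sqrt d\,\Xi$. ∎

In the next two lemmas the $G_i$ are deterministic symmetric matrices with $\|G_i\|\le\Lambda$. For deterministic scalars $\beta_i$ with $n^{-1}\sum_i|\beta_i|\le C$, put

$$H=\frac1n\sum_iX_i^{\sf T}G_iX_i,\qquad H^\beta=\frac1n\sum_i\beta_iX_i^{\sf T}G_iX_i.$$

Let $H_{(i)}$ be $H$ without its $i$-th term.

**Lemma A.4.** *Fix a real $z$, and put $Q=(H-z)^{-1}$, $S_n=\tau(Q)$ and $\Psi_i=d^{-1}X_iQX_i^{\sf T}$. Outside an event of probability $O(d^{-10})$:*

*(a) If $H-z$ and all $H_{(i)}-z$ are $\succeq cI$, then $(I+S_nG_i/\delta)\Psi_i=S_n+o(1)$ uniformly in $i$.*

*(b) If $z\le-4\Lambda_\delta$, then $\tau(H^\beta Q)=n^{-1}\sum_i\beta_i\Gamma(G_i,S_n)S_n+o(1)$.*

*Proof.* Let $\Psi_i^0=d^{-1}X_i(H_{(i)}-z)^{-1}X_i^{\sf T}$. Hanson–Wright and the bound ${\rm rank}(H-H_{(i)})\le m$ give $\Psi_i^0=S_n+o(1)$. The resolvent identity gives $\Psi_i=\Psi_i^0-(d/n)\Psi_i^0G_i\Psi_i$, which proves (a).

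In (b) we may assume that $H$ and all $H_{(i)}$ have norm at most $2\Lambda_\delta$. Then (a) applies and $\|S_nG_i/\delta\|\le1/2$. Conclude from the identity $\tau(H^\beta Q)=n^{-1}\sum_i\beta_iG_i\Psi_i$. ∎

### A.4 The lower edge

**Lemma A.5.** *Suppose the $G_i$ take finitely many values $G^a$, with frequencies converging to $p_a>0$. If $S\succ0$ and $S^{-1}+G^a/\delta\succ0$ for all $a$, then*

$$\lambda_{\min}(H)\ge\lambda_{\min}\Big(\sum_ap_a\Gamma(G^a,S)-S^{-1}\Big)-o_P(1).$$

*Proof.* Write $H=\sum_aG^a\otimes W_a$ with independent Wishart matrices $W_a$. Each converges strongly, meaning that both traces and norms of polynomials converge. Independent orthogonally invariant matrices that converge strongly do so jointly, to a free family [CM14]. The convergence of norms extends to polynomials with matrix coefficients [Mal12].

It therefore suffices to bound $\sum_aG^a\otimes w_a$ for free Marchenko–Pastur elements $w_a$. On the full Fock space these are realized as

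$$w_a=(\sqrt{p_a}+\mathsf l_a/\sqrt\delta)(\sqrt{p_a}+\mathsf l_a^*/\sqrt\delta),$$

where the creation operators satisfy $\sum_a\mathsf l_a\mathsf l_a^*\preceq I$. For a vector $v$, put $v_a=\mathsf l_a^*v$ and $\tilde v_a=\sqrt{p_a}\,v+v_a/\sqrt\delta$. Then

$$\Big\langle v,\Big(\sum_aG^a\otimes w_a+S^{-1}\Big)v\Big\rangle\ge\sum_a\big(\langle\tilde v_a,G^a\tilde v_a\rangle+\langle v_a,S^{-1}v_a\rangle\big)\ge\sum_ap_a\langle v,\Gamma(G^a,S)v\rangle.$$

The last step minimizes each term over $v_a$. ∎

## Appendix B. Proofs of Lemma 2.2 and Theorem 1

We use the algebraic identity

$$\Gamma(G,S_1)-\Gamma(G,S_2)=-\delta^{-1}\Gamma(G,S_1)(S_1-S_2)\Gamma(G,S_2).\tag{9}$$

### B.1 Proof of Lemma 2.2

Off the real axis ${\rm Im}\,S$ is definite, and on $\mathbb R\setminus\mathcal I$ the matrix $S$ is definite. So $S$ is invertible.

In the upper half plane, $\Psi=(S^{-1}+G/\delta)^{-1}$ is analytic and has positive imaginary part, and $-z\Psi(z)\to I$ at infinity. It is therefore the Stieltjes transform of a positive semidefinite measure $\mu_G$ of mass $I$. We have $S-\Psi=S\Gamma S/\delta$, and (5) extends to the upper half plane by analyticity. Thus

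$$\mathbb E\Psi=(1-1/\delta)S-zS^2/\delta.$$

The right side is analytic and real on $\mathbb R\setminus\mathcal I$. By Stieltjes inversion $\mathbb E\mu_G$ is supported in $\mathcal I$, and hence so is $\mu_G$ almost surely. So $\Psi$ extends to $\mathbb C\setminus\mathcal I$ with deterministic local bounds. The same follows for $(I+SG/\delta)^{-1}=\Psi S^{-1}$ and for $\Gamma$.

By (9), ${\rm Im}\,\Gamma=-\Gamma({\rm Im}\,S)\Gamma^*/\delta$ and $\Gamma'=-\Gamma S'\Gamma/\delta$. This proves (a).

For (b), differentiate (5) and put $N=S^{-1/2}S'S^{-1/2}\succ0$. We obtain

$$N=S+\mathcal T(N),\qquad\mathcal T(Y):=\mathbb E[ZYZ]/\delta.$$

The map $\mathcal T$ is self-adjoint on symmetric matrices and preserves their order. Hence $\mathcal T^j(N)\preceq N$ for all $j$. Every symmetric $Y$ lies between two multiples of $N$, so the powers of $\mathcal T$ are bounded. Its eigenvalues are therefore at most one. ∎

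### B.2 Proof of Theorem 1

**Step I. Negative $z$.** Fix $z<0$ and $U\in\mathbb R^{m\times r}$ with $\|U\|_F=1$. Put

$$\tilde U=S^{-1/2}U,\qquad\kappa=\|\tilde U\|_F^2,\qquad Y=(\tilde U\tilde U^{\sf T})^{1/2},\qquad\tilde Z=Z-\mathbb EZ.$$

Equation (5) gives $\mathbb EZ=I+zS$. With $B=\Sigma-I$, which has mean zero, it also gives

$$\langle U,\mathcal M(z)U\rangle=\kappa+\mathbb E\,{\rm Tr}(\tilde U^{\sf T}\tilde Z\tilde UB).$$

Since $\|Y\|_F^2=\kappa$ and ${\rm Tr}(SY^2)=1$, Lemma 2.2(b) yields

$$\mathbb E\,{\rm Tr}(\tilde ZY\tilde ZY)\le\delta\kappa-{\rm Tr}\big((I+zS)Y(I+zS)Y\big)\le(\delta-1)\kappa+2|z|.$$

Apply Lemma A.1 and (3), and then use $\delta-1\le\delta_{\sf sp}$:

$$\big(\mathbb E\,{\rm Tr}(\tilde U^{\sf T}\tilde Z\tilde UB)\big)^2\le\frac\kappa{\delta_{\sf sp}}\big((\delta-1)\kappa+2|z|\big)\le\Big(\kappa+\frac{|z|}{\delta_{\sf sp}}\Big)^2.$$

Hence $\mathcal M(z)\succeq-(|z|/\delta_{\sf sp})I$. For $z<z'<0$, Lemma 2.2(a) and $\Sigma\succeq0$ give $\mathcal M(z)\succeq\mathcal M(z')+(z'-z)I$. Letting $z'\uparrow0$ proves the first claim.

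**Step II. The remaining $z$.** If ${\rm Im}\,z>0$, then ${\rm Im}\,\mathcal M\preceq-({\rm Im}\,z)I$, so $\mathcal M$ is invertible. The lower half plane follows by conjugation.

Let $z>\Lambda_\delta$ be real. Put $\gamma_0=\Lambda(1+\delta^{-1/2})$ and $s_0=\delta/(\Lambda(1+\sqrt\delta))$, so that $\gamma_0+1/s_0=\Lambda_\delta$. If $\|S(z)\|\le s_0$, then $\|\Gamma(z)\|\le\gamma_0$, and (5) gives $\|S(z)\|\le1/(z-\gamma_0)<s_0$. By continuity from $z=+\infty$, these bounds hold for all $z>\Lambda_\delta$. Therefore $\mathcal M(z)\preceq(\gamma_0-z)I\prec0$. ∎

## Appendix C. Proof of Theorem 2

Let $T=\lfloor K\log d\rfloor$ and $\Theta(-1)=\Theta_{\rm init}$. For $t\ge-1$ write

$$F_{t,i}=\nabla L(y_i,\Theta(t)^{\sf T}x_i),\qquad G_{t,i}=\nabla^2L(y_i,\Theta(t)^{\sf T}x_i).$$

Define $H_t$ and $H_t^\beta$ from the $G_{t,i}$ as in Section A.3. Here $\beta_i$ is either $1$ or a fixed entry of $B_i$. All estimates below hold w.h.p., uniformly over times up to $T$.

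### C.1 A priori bounds

Let $\omega_i=\mathbb E[e^{|u_i|^2/4}|\bar y_i]$. Markov's inequality gives $\max_i\omega_i\le n^2$, so $\max_i\|B_i\|=\widetilde O(1)$ by Jensen's inequality. We also have $n^{-1}\sum_i\|B_i\|^4\le C$, $\|\Xi_t\|_F\le C$ and $\Lambda\|X\|^2/n\le\Lambda_\delta+o(1)$.

Nonnegativity and smoothness give $|\nabla L|^2\le2\Lambda L$ and $L(y,v)\le2L(y,0)+\Lambda|v|^2$. In particular ${\sf Risk}(\Theta(0))\le C$.

Put $\Delta_t=\Theta(t)-\Theta(t-1)$. For $t\ge1$, the gradient at $\Theta(t-1)$ equals $(\sigma\Xi_t-\Delta_t)/\eta$. The descent lemma and Assumption 2(c) therefore give

$${\sf Risk}(\Theta(t))\le{\sf Risk}(\Theta(t-1))-c\|\Delta_t\|_F^2+C\sigma^2.$$

Sum over $t$, and use $L\ge0$ and $\sigma^{-2}=O(T)$. With $\chi_t=C(1+\|\Delta_t\|_F/\sigma)$, we obtain

$$\sum_{t=0}^T\chi_t\le CT,\qquad\|\Theta(t)\|_F=\widetilde O(1),\qquad\frac1n\sum_i|F_{t,i}|^2=\widetilde O(1).\tag{10}$$

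Define lower triangular block matrices $\mathsf R$ and $\mathsf A$ with identity diagonal blocks. For $s<t$, their blocks act on $\mathbb R^{m\times r}$ and are

$$\mathsf R(t,s)=\frac1\sigma\big(\Theta(t)^{\sf T}\Xi_s\big)\otimes I_r,\qquad\mathsf A(t,s)=\frac\eta{n\sigma}\sum_i\big(F_{t-1,i}\,x_i^{\sf T}\Xi_s\big)\otimes B_i.\tag{11}$$

For $s\ge t$, the matrix $\Xi_s$ is independent of the data, of $F_{t-1}$ and of $\Theta(t)-\sigma\Xi_t$. By Lemma A.3, the right sides of (11) are then

$$\mathbf 1_{s=t}I+\widetilde O(d^{-1/2})\quad\text{and}\quad\widetilde O(d^{-1/2}),\quad\text{respectively}.\tag{12}$$

For $s<t$, the same independence lets us subtract $\Theta(s-1)$ from $\Theta(t)$ and $F_{s-1,i}$ from $F_{t-1,i}$ in (11), at a cost of $o(1)$. Lemma A.3 also gives

$$\frac1n\sum_i\|B_i\|^2|X_i\Xi_s|^2\le C.\tag{13}$$

Since $\nabla L$ is Lipschitz, Cauchy–Schwarz shows that both $\mathsf R$ and $\mathsf A$ satisfy (7).

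### C.2 The inverses are subpolynomial

**Lemma C.1.** *For every $\epsilon>0$, w.h.p. $\|\mathsf R^{-1}\|+\|\mathsf A^{-1}\|\le d^\epsilon$.*

*Proof.* **Step I. Gaussian conditioning.** The weights $(G_{t,i},\beta_i)$ are determined by randomness independent of $X$, together with $O(T)$ adaptive products: $X\Theta_*$, $X\Theta(s)$ for $s\le t$, and $X^{\sf T}F_s$ for $s<t$. Conditionally on these, the part of $X$ orthogonal on both sides to the query vectors is still standard Gaussian.

Resampling the complementary part produces a standard Gaussian matrix $X'$, independent of the weights, with ${\rm rank}(X-X')=O(T)$. Replacing $X$ by $X'$ changes the partial traces in Lemma A.4(b) by $\widetilde O(1/d)$. Hence, for each fixed $z\le-4\Lambda_\delta$ and with $S_t=\tau((H_t-z)^{-1})$,

$$\tau\big(H_t^\beta(H_t-z)^{-1}\big)=\frac1n\sum_i\beta_i\Gamma(G_{t,i},S_t)S_t+o(1).\tag{14}$$

We will use (14) for rational $z$, and Lemma A.3 for each fixed time lag. Together with Section C.1 and the law of large numbers for the $\Sigma_i$, these are countably many estimates. Any sequence of dimensions thus has a subsequence along which, almost surely, each of them eventually holds. Fix such an outcome. It suffices to check the hypothesis of Lemma A.2, so let $t$ be a calm sequence.

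**Step II. Local form of the blocks.** Fix $l$ and put $s=t-l$. By calmness, $\Theta(s-1),\dots,\Theta(t)$ are within $O(\sigma)$ of each other.

Let $\Theta'$ be the trajectory with $\Xi_s$ replaced by zero, and let $F'$ be the corresponding gradients. For $s\le j\le t$ put

$$D_j=\frac{\Theta(j)-\Theta'(j)}\sigma,\qquad\hat D_j=(I-\eta H_{s-1})^{j-s}\Xi_s.$$

We have $F_{j,i}-F'_{j,i}=\sigma\bar G_{j,i}X_iD_j$, where $\bar G_{j,i}$ averages $\nabla^2L$ over a segment. Hence $D_s=\Xi_s$ and $D_{j+1}=(I-\eta\bar H_j)D_j$, with $\bar H_j$ built from the $\bar G_{j,i}$. In particular $\|D_j\|_F=O(1)$.

Since $\sigma\to0$ and $\nabla^2L$ is bounded and uniformly continuous, $n^{-1}\sum_i\|\bar G_{j,i}-G_{s-1,i}\|^4\to0$. Lemma A.3 bounds $n^{-1}\sum_i|X_i\hat D_j|^4$. Cauchy–Schwarz and induction on $j$ now give

$$\|D_j-\hat D_j\|_F\to0,\qquad\frac1n\sum_i\Big|\frac{F_{j,i}-F'_{j,i}}\sigma-G_{s-1,i}X_i\hat D_j\Big|^2\to0.$$

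The primed quantities are independent of $\Xi_s$, so they contribute $o(1)$ to (11). By (13) and Lemma A.3, for $s<j\le t$,

$$\mathsf R(j,s)=\tau\big((I-\eta H_{s-1})^{j-s}\big)\otimes I_r+o(1),\qquad\mathsf A^\beta(j,s)=\eta\,\tau\big(H^\beta_{s-1}(I-\eta H_{s-1})^{j-s-1}\big)+o(1).$$

Here $\mathsf A^\beta$ is the $m\times m$ component that corresponds to the entry $\beta$ of $B$. We may replace $s-1$ by $t$ in the Hessians, because $d^{-1}\|H_t^\beta\|_F^2\le C$ and

$$\frac1d\|H^\beta_{s-1}-H^\beta_t\|_F^2\le\frac Cn\sum_i\beta_i^2\|G_{s-1,i}-G_{t,i}\|^2\to0.$$

After this replacement the blocks depend only on $j-s$, up to $o(1)$, and are bounded by $C^{j-s}$.

**Step III. The symbols.** Pass to a subsequence along which all these blocks converge, the empirical law of $(G_{t,i},\Sigma_i)$ converges to that of a pair $(G,\Sigma)$, and the partial trace of the spectral measure of $H_t$ converges to some $\mu$.

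Taking $\beta=1$ in (14) gives $I+zS=\mathbb E[\Gamma]S$ for rational $z\le-4\Lambda_\delta$, and hence for all large $|z|$. So $(G,\mu)$ is a bulk pair, with ${\rm supp}\,\mu\subseteq[-\Lambda_\delta,\Lambda_\delta]$. By (7) and calmness,

$$\Big\|\int(1-\eta\alpha)^l\mu({\rm d}\alpha)\Big\|\le C(l+1)\qquad\text{for all }l.$$

Taking traces and large even $l$ shows that $\mu$ has no mass on $(-\infty,0)$. Thus Theorem 1 applies.

Put $z=(w-1)/(\eta w)$. Summing the geometric series and using (14), we find that the two symbols are

$$\hat{\mathsf R}(w)=\frac{S(z)\otimes I_r}{\eta w},\qquad\hat{\mathsf A}(w)=I+\mathbb E[\Gamma(z)S(z)\otimes B]=\mathcal M(z)\,(S(z)\otimes I_r).$$

These identities hold first for sufficiently negative rational $z$. If $0<|w|<1$, then $|1-\eta z|>1$, so $z\notin[0,\Lambda_\delta]$. The identities therefore extend to the punctured disc by analyticity, and both symbols are invertible there by Lemma 2.2 and Theorem 1. At $w=0$ they equal $I$. Lemma A.2 completes the proof. ∎

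### C.3 A linear equation for the overlap

Fix $T'\le T$. Project $[\Xi_0,\dots,\Xi_{T'}]$ off ${\rm span}(\Theta_*)$ and orthonormalize its columns. The resulting matrix $O$ satisfies $\|O-[\Xi_0,\dots,\Xi_{T'}]\|=\widetilde O(d^{-1/2})$. Put $\zeta_i=O^{\sf T}x_i$.

**Lemma C.2.** *W.h.p. the following holds for all $T'\le T$ and all $\nu\in\mathbb R^{m(T'+1)\times r}$ with $\|\nu\|\le d^{-1/4}$. If $\Theta(t)^{\sf T}(\Theta_{\rm H}-O\nu)=0$ for $0\le t\le T'$, then for these $t$,*

$$\frac1n\sum_iF_{t,i}\big(u_i^{\sf T}-\zeta_i^{\sf T}\nu\Sigma_i\big)=\widetilde O(d^{-1/2}).$$

*Proof.* Condition on $\Theta_{\rm init}$ and the $\Xi_t$. Let $\Pi$ project onto the orthogonal complement of the columns of $\Theta_{\rm H}$ and $O$.

**Step I. An auxiliary process.** For deterministic $\nu$ and $\rho_0,\dots,\rho_{T'}\in\mathbb R^{m(T'+1)\times m}$, set $\Theta^\circ(0)=\Pi\Theta(0)$ and

$$F^\circ_{t,i}=\nabla L\big(y_i,\rho_t^{\sf T}(\zeta_i+\nu u_i)+\Theta^\circ(t)^{\sf T}x_i\big),\qquad\Theta^\circ(t+1)=\Theta^\circ(t)-\frac\eta n\sum_i\Pi x_iF_{t,i}^{\circ{\sf T}}+\sigma\Pi\Xi_{t+1}.$$

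If $\nu$ satisfies the orthogonality hypothesis and $\rho_t=O^{\sf T}\Theta(t)$, then induction gives $\Theta^\circ(t)=\Pi\Theta(t)$ and $F^\circ=F$. By (10), it suffices to prove

$$\Big\|\frac1n\sum_iF^\circ_{t,i}\big(u_i^{\sf T}-\zeta_i^{\sf T}\nu\Sigma_i\big)\Big\|\le\widetilde O(d^{-1/2})\Big(1+\frac{\|F_t^\circ\|_F}{\sqrt n}\Big)\tag{15}$$

uniformly over $\|\nu\|\le d^{-1/4}$ and $\max_t\|\rho_t\|\le d$.

**Step II. Fixed parameters.** The array $F^\circ$ is measurable with respect to

$$\mathcal G=\sigma\big(y_i,\ \Pi x_i,\ \zeta_i+\nu u_i:\ i\le n\big).$$

Each $\zeta_i$ is standard Gaussian and independent of $(u_i,y_i,\Pi x_i)$. Given $\mathcal G$, the $u_i$ are therefore independent, with laws proportional to

$$\exp\big(\langle q_i,u\rangle-|\nu u|^2/2\big)\,\mathbb P({\rm d}u\,|\,\bar y_i),\qquad q_i=\nu^{\sf T}(\zeta_i+\nu u_i).$$

Work on the $\mathcal G$-measurable event that $\omega_i\le n^2$ and $|q_i|\le d^{-1/4}\log d$ for all $i$. W.h.p. these events hold for all $\nu$ at once, since $\max_i(|\zeta_i|+|u_i|)\le\log d$.

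The bound on $\omega_i$ makes the contribution of $|u|>\log d$ superpolynomially small. For $|u|\le\log d$, the exponential factor is $1+\langle q_i,u\rangle+\widetilde O(d^{-1/2})$. Since $\mathbb E[u_i|\bar y_i]=0$,

$$\mathbb E[u_i|\mathcal G]=\Sigma_iq_i+\widetilde O(d^{-1/2})=\Sigma_i\nu^{\sf T}\zeta_i+\widetilde O(d^{-1/2}).$$

Also $\mathbb E[e^{|u_i|^2/8}|\mathcal G]\le Cn^2$, so $u_i$ is conditionally sub-Gaussian with norm $\widetilde O(1)$. Hoeffding's inequality gives (15), with failure probability at most $Ce^{-(\log d)^4}$.

**Step III. Uniformity.** When $\|X\|\le C\sqrt n$, both sides of (15) are Lipschitz in $(\rho,\nu)$ with constant $C^Td^{O(1)}=d^{O(1)}$. There are $O(T^2)$ parameters. A net of mesh $d^{-C'}$, for a large constant $C'$, has $\exp(O(\log^3d))$ points. Take a union bound over this net and over $t$ and $T'$. ∎

### C.4 Conclusion

Assume $\epsilon<1/12$. The bound of Lemma C.1 passes to the leading principal block submatrices of $\mathsf R$ and $\mathsf A$, because these matrices are triangular.

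We show by induction on $T'$ that $\|\Theta(t)^{\sf T}\Theta_{\rm H}\|\le d^{-1/3}$ for $t\le T'$. This holds for $T'=0$. Suppose it holds for some $T'\le T$.

By (11) and (12), the square matrix $[\Theta(0),\dots,\Theta(T')]^{\sf T}O$ acts as $\sigma$ times the leading part of $\mathsf R$, up to $\widetilde O(d^{-1/2})$. Its inverse therefore has norm $\widetilde O(d^\epsilon)$. So there is $\nu$, with blocks $\nu_t\in\mathbb R^{m\times r}$ and $\|\nu\|\le d^{-1/4}$, such that

$$W=\Theta_{\rm H}-O\nu$$

is orthogonal to $\Theta(0),\dots,\Theta(T')$.

Note that $\Xi_t^{\sf T}W=-\nu_t+\widetilde O(d^{-1/2})$. For $1\le t\le T'$, use (4), then Lemma C.2, then (12):

$$\begin{aligned}0=\Delta_t^{\sf T}W&=-\frac\eta n\sum_iF_{t-1,i}(u_i^{\sf T}-\zeta_i^{\sf T}\nu)+\sigma\Xi_t^{\sf T}W\\&=-\frac\eta n\sum_iF_{t-1,i}\zeta_i^{\sf T}\nu B_i-\sigma\nu_t+\widetilde O(d^{-1/2})\\&=-\sigma(\mathsf A\nu)_t+\widetilde O(d^{-1/2}).\end{aligned}$$

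The resulting equation also holds at $t=0$, since $\Theta_{\rm init}^{\sf T}W=\widetilde O(d^{-1/2})$. Lemma C.1 now improves the bound on $\nu$ to

$$\|\nu\|=\widetilde O(d^{-1/2+\epsilon}).$$

We have $\Theta(T')^{\sf T}\Theta_{\rm H}=\Theta(T')^{\sf T}O\nu$. If $T'<T$, then (4) and Lemma C.2 at $t=T'$ give $\|\Theta(T'+1)^{\sf T}\Theta_{\rm H}\|=\widetilde O(d^{-1/2+\epsilon})\le d^{-1/3}$. The implicit constants do not depend on $T'$, so the induction closes.

At $T'=T$ we have $P_{\mathcal V}W=0$. Hence $\|P_{\mathcal V}\Theta_{\rm H}\|\le\|\nu\|=\widetilde O(d^{-1/2+\epsilon})$. Since $\epsilon$ is arbitrary, Theorem 2 follows. ∎

## Appendix D. Proof of Theorem 3

By rescaling the loss and the step size, we may assume $\lambda\in\{0,1\}$. Both cases then read $\delta>1-\lambda+\delta_{\sf sp}$.

### D.1 The loss

Partition the label space into finitely many cells of positive probability. Let $\hat B$ be the conditional mean of $B$ on the cells, and put $\hat\delta^{-1}=\lambda_{\max}(\mathbb E[\hat B\otimes\hat B])$. By martingale convergence we can arrange that $\delta>1-\lambda+\hat\delta$. Choose $\gamma$ slightly above $\hat\delta$, so that $1-\lambda+\gamma^2/\hat\delta<\delta$ and

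$$\mathcal M_\circ:=I-\gamma\,\mathbb E[\hat B\otimes\hat B]$$

is invertible. This matrix has $p\ge1$ negative eigenvalues. Define

$$Z=(1-\lambda)I-\gamma\hat B,\qquad G(y)=Z(I-Z/\delta)^{-1}.$$

Since $\hat B\succeq-I$, we have $Z\prec\delta I$. Hence $G\succeq-gI$ for some $g\in(0,\delta)$. Moreover,

$$\Gamma(G,I)=Z,\qquad\mathbb EZ=(1-\lambda)I,\qquad\mathbb E[Z\otimes Z]\prec\delta I,\qquad\mathbb E[Z\otimes\Sigma]+\lambda I=\mathcal M_\circ.\tag{16}$$

Let $\psi_\pm$ be smooth even functions that equal $s^2/2$ on $[-M,M]$ and have compactly supported second derivatives. We require that $0\le\psi_+''\le1$, that $|\psi_-''|\le1$, and that $\psi_-$ is bounded. Diagonalize $G(y)=\sum_jg_je_je_j^{\sf T}$ and set

$$L(y,v)=C_M+\sum_{j:\,g_j\ne0}g_j\,\psi_{{\rm sign}(g_j)}(\langle e_j,v\rangle),$$

with $C_M$ large enough that $L\ge0$. Then $\nabla L$ is bounded, $\nabla L(y,0)=0$, $\nabla^2L\succeq-gI$ and $\|\nabla^2L\|\le\max\|G\|$. For $|v|\le M$ we have $\nabla^2L=G(y)$. We will choose $R$ first and then $M$. The constants $c,C$ below depend on neither.

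### D.2 The Hessian at the origin

Let $G_i=G(y_i)$, $H_\circ=\nabla^2{\sf Risk}(0)$ and $\mathcal S=\mathbb R^k\otimes{\rm span}(\Theta_*)$. Let $X_\perp$ be the restriction of $X$ to ${\rm span}(\Theta_*)^\perp$. It is Gaussian and independent of the $(y_i,u_i)$.

We use Gaussian concentration in the following form. A function of $X_\perp$ that is $C/\sqrt n$-Lipschitz on $\{\|X_\perp\|\le C\sqrt n\}$ deviates from its median by a fixed amount with probability at most $e^{-cn}$.

**Step I. Robust positivity of the bulk.** For $J\subseteq[n]$, let $H_J$ be $H_\circ$ with $G_i$ replaced by $-gI$ for $i\in J$. We claim that, for some $\epsilon_0>0$, w.h.p.

$$H_J\succeq cI\ \text{ on }\mathcal S^\perp\qquad\text{for all }|J|\le\epsilon_0n.\tag{17}$$

By (16), some symmetric $N$ solves $N-\mathbb E[ZNZ]/\delta=I$. For $S=I+aN$, identity (9) gives

$$\mathbb E\Gamma(G,S)-S^{-1}+\lambda I=aI+O(a^2).$$

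Fix $a>0$ so small that this is positive definite and $S^{-1}\succ(g/\delta)I$. Positivity persists if a small fraction $\pi$ of the weights is replaced by $-gI$.

Enlarging $J$ can only decrease $H_J$. Apply Lemma A.5 to sets of size $\lfloor\pi n\rfloor$, along subsequences on which the frequencies converge. It shows that the conditional median of $\lambda_{\min}(H_J|_{\mathcal S^\perp})$ is at least $2c$ for large $n$, uniformly over $|J|\le\pi n$. Concentration and a union bound give (17) for small $\epsilon_0$.

**Step II. The bulk resolvent.** Let $Q=(H_\circ|_{\mathcal S^\perp})^{-1}$. We claim that $\tau(Q)\to I$ in probability.

By Lemma A.4(b) and (17), any subsequential limit of $\tau(Q)$ equals $S_1=S(-\lambda)$ for a bulk pair $(G,\mu)$ supported in $[-\lambda+c,\infty)$. Both $S_1$ and $I$ solve (5) at $z=-\lambda$. Subtract the two equations and use (9). With $U=S_1^{-1/2}(S_1-I)$ and $Z_1=S_1^{1/2}\Gamma(G,S_1)S_1^{1/2}$, this gives

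$$\delta U=\mathbb E[Z_1UZ].$$

If $U\ne0$, then Lemma A.1, Lemma 2.2(b) and (16) give $\mathbb E\,{\rm Tr}(U^{\sf T}Z_1UZ)<\delta\|U\|_F^2$, a contradiction. So $S_1=I$.

**Step III. The Schur complement.** The Schur complement of $H_\circ$ on $\mathcal S$ is

$$\mathcal M_n=\lambda I+\frac1n\sum_iG_i\otimes u_iu_i^{\sf T}-\frac1{n^2}\sum_{i,j}(G_iX_iQX_j^{\sf T}G_j)\otimes u_iu_j^{\sf T}.$$

Given the labels and $X_\perp$, the $u_i$ are independent and centered, with fourth moments $\widetilde O(1)$ w.h.p. Each entry of $\mathcal M_n-\lambda I$ is a quadratic form in them whose matrix has norm $O(1/n)$. Its conditional variance is thus $\widetilde O(1/n)$.

Taking $J=\{i\}$ in (17) verifies the hypothesis of Lemma A.4(a). So $d^{-1}X_iQX_i^{\sf T}=(I+G_i/\delta)^{-1}+o(1)$, and the conditional mean of $\mathcal M_n$ is

$$\lambda I+\frac1n\sum_i\Gamma(G_i,I)\otimes\Sigma_i+o(1).$$

By (16), $\mathcal M_n\to\mathcal M_\circ$. Consequently, w.h.p. $\|H_\circ^{-1}\|\le C$ and $H_\circ$ has exactly $p$ negative eigenvalues.

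Let $\mathcal E_\pm$ be the positive and negative spectral subspaces of $H_\circ$, with projections $P_\pm$. By (17), every unit vector of $\mathcal E_-$ has a component of norm at least $c$ in $\mathcal S$. Hence $P_-:\mathcal S\to\mathcal E_-$ has a bounded right inverse.

### D.3 The Hessian in a ball

**Step I. Delocalization.** We claim that for each $\epsilon_1>0$ there is $\epsilon\in(0,\epsilon_0]$ such that w.h.p.

$$\max_{|J|\le\epsilon n}\frac1n\sum_{i\in J}|X_iV|^2\le\epsilon_1^2\|V\|_F^2\qquad\text{for all }V\in\mathcal E_-\cup H_\circ^{-1}\mathcal S.\tag{18}$$

Both $P_-$ and $H_\circ^{-1}$ can be approximated in norm by fixed polynomials in $H_\circ$. It thus suffices to show that the left side is at most $C_j\sqrt\epsilon$ for $V=H_\circ^jA$, with $j$ fixed and $A$ in an orthonormal basis of $\mathcal S$.

Let $H_{\circ,i}$ omit the $i$-th sample. Telescoping $H_\circ^j-H_{\circ,i}^j$ gives, when $\|X\|\le C\sqrt n$,

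$$|X_iH_\circ^jA|\le C_j\sum_{l\le j}|X_iH_{\circ,i}^lA|.$$

Condition on all $(y_i,u_i)$. The matrix $H_{\circ,i}$ is independent of the $i$-th row of $X_\perp$. On the event that its norm is bounded, each term on the right therefore has fourth moment at most $C_j(1+|u_i|^4)$. By Cauchy–Schwarz, the left side of (18) has conditional median at most $C_j\sqrt\epsilon$. Its square root is $C_j/\sqrt n$-Lipschitz in the sense above, so concentration proves (18).

**Step II. A uniform splitting.** Let $\|\Theta\|_F\le3R$ and $H=\nabla^2{\sf Risk}(\Theta)$. The set $J=\{i:|\Theta^{\sf T}x_i|>M\}$ has at most $CR^2n/M^2$ elements, which is at most $\epsilon n$ for large $M$. Only these samples contribute to $H-H_\circ$.

By (17), $H\succeq H_J\succeq cI$ on $\mathcal S^\perp$. By (18), $\|(H-H_\circ)V\|_F\le C\epsilon_1\|V\|_F$ on $\mathcal E_-$ and on $H_\circ^{-1}\mathcal S$.

Let $A$ lie in the positive spectral subspace of $\mathcal M_n$, let $V'\in\mathcal S^\perp$, and put $V=H_\circ^{-1}A+V'$. For small $\epsilon_1$,

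$$\langle V,HV\rangle\ge\langle A,\mathcal M_n^{-1}A\rangle+c\|V'\|_F^2-C\epsilon_1\big(\|A\|_F^2+\|V'\|_F^2\big)\ge c'\big(\|A\|_F^2+\|V'\|_F^2\big).$$

These $V$ form a subspace of codimension $p$. So the $(p+1)$-th smallest eigenvalue of $H$ is at least some $c''>0$.

For a unit vector $V\in\mathcal E_+$, the compression of $H$ to $\mathcal E_-\oplus\mathbb RV$ is within $C\epsilon_1$ of ${\rm diag}(H_\circ|_{\mathcal E_-},\langle V,HV\rangle)$. Its largest eigenvalue is at least $c''$, which forces $\langle V,HV\rangle\ge c''/2$. In summary, for constants $c_1,C_1$ independent of $R$,

$$H\preceq-c_1I\ \text{ on }\mathcal E_-,\qquad H\succeq c_1I\ \text{ on }\mathcal E_+\text{ and on }\mathcal S^\perp,\qquad\|H\|\le C_1.\tag{19}$$

W.h.p. this holds throughout the ball. It then also holds for averages of such Hessians.

### D.4 Escape and alignment

Let $\eta\le\eta_0=c_1/C_1^2$ and $q(V)=\|P_-V\|_F^2-\|P_+V\|_F^2$. For $H$ satisfying (19), the cross terms cancel in

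$$\langle(P_--P_+)V,HV\rangle\le-c_1\|V\|_F^2.\tag{20}$$

Therefore $q((I-\eta H)V)\ge q(V)+\eta c_1\|V\|_F^2$.

Run two trajectories with the same noise, and suppose both stay in the ball of radius $R$ up to time $T$. Their difference evolves by averaged Hessians. Hence the initial difference $V$ satisfies

$$q(V)\le4R^2(1+\eta c_1)^{-T}.\tag{21}$$

Condition on the data and the noise, and fix a unit vector $V_0\in\mathcal E_-$. Generate $\Theta_{\rm init}$ by normalizing the columns of a matrix $Y$ with independent ${\sf N}(0,1/d)$ entries. Write $Y=Y'+sV_0$, where $s\sim{\sf N}(0,1/d)$ is independent of $Y'$.

W.h.p. the columns of $Y'$ have norm $1+o(1)$ and inner products $o(1)$ with those of $V_0$. Then $\partial_s\Theta_{\rm init}=V_0+o(1)$ for $|s|\le d^{-1/4}$. Two such values $s,s'$ give an initial difference with $q(V)\ge(s-s')^2/2$.

Take $T=\lfloor K\log d\rfloor$ with $K$ large. By (21), the values of $s$ in this range for which the trajectory has not left the ball lie in an interval of length $1/d$. That interval has probability $O(d^{-1/2})$. Thus $t_*\le T$ w.h.p., and $\|\Theta(t_*)\|_F\le2R+o(1)$.

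It remains to prove alignment. Since $\nabla{\sf Risk}(0)=0$, inequality (20) gives $\|\nabla{\sf Risk}(\Theta)\|_F\ge c_1\|\Theta\|_F$ in the ball. As $\sigma\to0$, every step before $t_*$ that starts at norm at least one decreases the risk. Every other step ends at norm at most three. So ${\sf Risk}(\Theta(t_*))-{\sf Risk}(0)\le C$, with $C$ independent of $R$.

On the other hand, Taylor's formula and (19) give, for $\|\Theta\|_F\le3R$,

$${\sf Risk}(\Theta)-{\sf Risk}(0)\ge\frac{c_1}4\|\Theta\|_F^2-C\|\Theta_*^{\sf T}\Theta\|_F^2.$$

For large $R$, these two bounds imply $\|\Theta_*^{\sf T}\Theta(t_*)\|_F\ge c_0\|\Theta(t_*)\|_F$. ∎

**Remark D.1.** Take $k=1$, $\lambda=\sigma=0$ and $h$ locally Lipschitz. With linear activation and $\ell(y,v)=L(y,v)-L(y,y)$, Assumption 1 of [MW26] holds. By their result on hard directions, the overlap is $o_P(1)$ at each fixed time. Projecting the update onto $\mathcal S^\perp$ and using (19) gives $\|\Theta(t)\|\le(1-\eta c_1)^t+o_P(1)$.

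Their limiting preactivations therefore converge to zero in $L^2$, and their limiting Hessian weight is $G(y)$. By Section D.2, the bulk edge is positive and $\mathcal M(0)=1-\gamma/\hat\delta<0$. Since $\mathcal M(z)\to+\infty$ as $z\to-\infty$, their outlier equation has a negative root.
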